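# The Subset Row Bound for the Vehicle Routing Problem with Time Windows is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

This paper determines the complexity of the lower bound obtained by adding all subset row inequalities, with no limit on the size of the subsets, to the Set Partition master problem. Comparing this bound with a given number is EXPTIME-complete for the Vehicle Routing Problem with Time Windows and for Bin Packing, although the integer problems are in NP. The same holds for the bound from all Chvátal-Gomory rank-1 cuts. The routing instances have polynomially bounded data and, before cuts are added, a polynomially solvable pricing problem. With $n$ customers and a limited fleet, it is even EXPTIME-hard to approximate the bound within a factor $o(n)$. We also give instances with a limited fleet on which subset row inequalities close the whole integrality gap, but $2^{\Omega(n)}$ of them are needed to raise the bound at all.

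## 1. Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW), identical vehicles based at a depot must serve a set of customers at minimum total distance. Every customer has a demand, a service time and a window in which service must begin, and every vehicle has a capacity. The leading exact methods are Branch-and-Cut-and-Price (BCP) algorithms. They solve a Set Partition master problem with one column per route, and they generate both columns and cuts as needed.

A cut is *robust* if it leaves the structure of the pricing problem unchanged, as cuts on the arc variables do (Fukasawa et al. 2006). Jepsen et al. (2006) showed that it pays to give up robustness. Their *subset row inequalities* (SR-inequalities) are stated on the route variables, and closed the gap at the root node for many hard benchmark instances. Petersen et al. (2008) extended the approach to general Chvátal-Gomory rank-1 cuts, which are now a central part of exact routing solvers (Pecin et al. 2017, Pessoa et al. 2020).

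This paper asks what giving up robustness costs. For cuts on the arc variables with polynomial encoding length, the ellipsoid method computes the root bound in polynomial time from oracles for pricing and separation (Grötschel et al. 1988). For SR-inequalities, pricing and separation are both NP optimization problems, so one might expect the bound to be no harder than they are. We show that it is complete for deterministic exponential time. Hence it cannot be computed in polynomial time, whether or not P = NP. Unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{EXPTIME}$, this remains true when pricing and separation are free.

To our knowledge, earlier hardness results for these bounds stop at NP-hardness. Jepsen et al. (2006) treated the NP-completeness of separation. Nemhauser and Park (1991) showed that a non-robust relaxation determines the chromatic index of cubic graphs, so that relaxation is NP-hard to solve. For explicitly given systems, separation of rank-1 cuts is NP-hard (Caprara and Fischetti 1996, Eisenbrand 1999). So is optimization over their closure, even for packing problems (Eisenbrand et al. 2026). In the explicit setting, however, an NP oracle suffices for both tasks. Angulo and Dey (2026) study column-and-row generation with nonlinear consistency rows, and prove exponential lower bounds on the number of rows from particular families other than SR-inequalities.

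Two known ideas lie behind our reduction. Succinctly described linear programs and games can be EXPTIME-complete (Feigenbaum et al. 1995), and consistency constraints on marginal distributions can express general linear programs (Průša and Werner 2013). The difficulty here is that we cannot choose the constraints. We choose only the instance, and must then accept every cut it generates. Our main tool is a random encoding under which the intended fractional solutions satisfy all rank-1 cuts, with arbitrary real multipliers.

Section 2 defines the bounds and states the results. Section 3 analyzes the cuts on an abstract network, and Section 4 turns networks into routing and packing instances. Section 5 proves the main theorems, and Section 6 contains concluding remarks.

## 2. Decomposition and Lower Bounds

Let $C$ be the set of customers and $n=|C|$. Let $P$ be the set of feasible elementary routes, and let $c_p$ be the length of route $p$. Travel time equals distance, and waiting is allowed. We also write $p$ for the set of customers on the route. The LP relaxation of the master problem is

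$$\min\sum_{p\in P}c_p\lambda_p\quad\text{s.t.}\quad\sum_{p\ni i}\lambda_p=1\ \ \forall i\in C,\qquad\lambda\ge0.\tag{1}$$

If the fleet is limited to $K$ vehicles, the row $\sum_p\lambda_p\le K$ is added. For Bin Packing, the customers are the individual items, the routes are the feasible bins, and $c_p=1$.

Let $u\in\mathbb R^C$ and $u_0\ge0$, with $u_0=0$ if there is no fleet limit. Write $u(S)=\sum_{i\in S}u_i$. The *rank-1 cut* with these multipliers is

$$\sum_{p\in P}\lfloor u_0+u(p)\rfloor\lambda_p\le\lfloor Ku_0+u(C)\rfloor.\tag{2}$$

It has *denominator* $k$ if all multipliers are integer multiples of $1/k$. The SR-inequalities are the special case

$$\sum_{p\in P}\left\lfloor\frac{|p\cap S|}{k}\right\rfloor\lambda_p\le\left\lfloor\frac{|S|}{k}\right\rfloor,\qquad S\subseteq C,\quad k\in\{1,\dots,|S|\}.\tag{3}$$

Let $z_{LP}$ be the LP value and $z_{IP}$ the integer optimum. Let $z_2$, $z_{SR}$ and $z_{R1}$ be the LP values after adding all cuts (3) with $k=2$, all cuts (3), and all cuts (2), respectively. Then

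$$z_{LP}\le z_2\le z_{SR}\le z_{R1}\le z_{IP}.$$

**Theorem 1.** *Fix a language $\mathcal L$ that is decidable in time $2^{O(m)}$ on inputs of length $m$. From an input of length $m\ge2$ one can construct, in polynomial time, an instance with $n=\Theta(m)$ in each of the following classes.*

*(a) VRPTW with a fleet limit, where every customer is located either at the depot or at one other point at distance 1. The instance has $z_{LP}=2$ and $z_{IP}=2m$.*

*(b) VRPTW without a fleet limit, where all customers are at one point at distance 1 from the depot. The instance has $z_{LP}=2K$ and $z_{IP}=2K+2$ for a known integer $K$.*

*(c) Bin Packing with sizes written in binary. The instance has $z_{LP}=K$ and $z_{IP}=K+1$, where the integer $K$ depends only on $\mathcal L$.*

*If the input is in $\mathcal L$, then $z_{R1}=z_{LP}$. Otherwise $z_2>z_{LP}$, and in class (a) even $z_2=z_{IP}$. In (a) and (b), all data are integers of magnitude $O(n^3)$, and pricing without cuts takes polynomial time.*

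Thus, after the usual rounding of the bound in (b) and (c), the cuts close either all of the gap or none of it.

**Corollary 1.** *Let $z$ be any of $z_2$, $z_{SR}$ and $z_{R1}$. In each of the three classes, deciding whether $z$ is at most a given number is EXPTIME-complete. For some $c>0$, every deterministic Turing machine deciding this takes at least $2^{cn}$ steps on infinitely many instances. In class (a), approximating $z$ within a factor $o(n)$ is EXPTIME-hard.*

The next result holds regardless of how cuts and columns are found.

**Theorem 2.** *For every $m\ge2$ there is a VRPTW instance with a fleet limit, two locations, $n=\Theta(m)$, $z_{LP}=2$ and $z_2=z_{IP}=2m$ that has the following property. If rank-1 cuts with denominators $k_1,\dots,k_q$ raise the LP value above 2, then $\sum_i k_i\ge2^{m/2}-2$. In particular, at least $(2^{m/2}-2)/n$ SR-inequalities are needed.*

## 3. Subset Row Inequalities on Networks

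We first isolate the structure that all our instances share.

**Definition 1.** A *network* is a loopless directed graph of *nodes* and *links*, together with bits $1,\dots,N$, each assigned to one link. Every node $v$ has a *program* $G_v$, which is an acyclic directed multigraph of *states* and *arcs* with a source and a sink. An arc is either blank or reads a value $b\in\{0,1\}$ for a bit $h$. A source-sink path is called a *run*. We require that:

- the sink is the only state without an outgoing arc;
- bit numbers increase strictly along every directed path;
- all runs of $G_v$ have the same length and read exactly the bits of the links incident with $v$.

An arc of $G_v$ that reads value $b$ for bit $h$ *selects* the symbol $[h,b]$ if $v$ is the tail of the link of $h$. It selects $[h,1-b]$ if $v$ is the head.

The two ends of a link therefore agree on bit $h$ exactly when, between them, they select both $[h,0]$ and $[h,1]$.

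**Definition 2.** An instance *realizes* a network with $K$ vehicles if its customers are partitioned into sets $C_v$ and $C_{h,b}$, with *distinguished* customers $s_v\in C_v$ and $[h,b]\in C_{h,b}$, such that the following hold.

- **(R1)** Every feasible solution of (1) has $\sum_p\lambda_p\ge K$. Call the solution *tight* if equality holds. Each route in the support of a tight solution either has no distinguished customers, or its distinguished customers are exactly one $s_v$ and those selected by a run of $G_v$.
- **(R2)** There are integers $K_v$ with sum $K$ such that, for every run of $G_v$, the union of $C_v$ and the sets $C_{h,b}$ with $[h,b]$ selected by the run can be partitioned into $K_v$ routes.

In a tight solution the routes through $s_v$ have total weight one. They define a probability distribution $\Pr_v$ on the bit assignments read by $G_v$. We write $y_e$ for the word formed by the bits of link $e$.

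**Proposition 1.** *If a tight solution satisfies all SR-inequalities with $k=2$, then each word $y_e$ has the same distribution at the two ends of $e$.*

*Proof.* By (1), $\sum_p|p\cap S|\lambda_p=|S|$. For odd $|S|$, inequality (3) with $k=2$ is therefore equivalent to

$$\sum_{p:\ |p\cap S|\text{ odd}}\lambda_p\ge1.\tag{4}$$

For $|S|=1$, this follows directly from (1).

Let $e$ go from $v$ to $w$. Let $J$ be a nonempty set of its bits, let $y(J)$ be their sum modulo 2, and let $\alpha\in\{0,1\}$. Form $S$ from the customers $[h,1]$ with $h\in J$. Add $s_v$ if $\alpha=1$, and then add $s_w$ if this is needed to make $|S|$ odd.

Modulo 2, a route through $s_v$ has $|p\cap S|\equiv y(J)+\alpha$, and a route through $s_w$ has $|p\cap S|\equiv y(J)+\alpha+1$. The other routes in the support miss $S$. Hence (4) gives

$$\Pr\nolimits_v[y(J)\ne\alpha]+\Pr\nolimits_w[y(J)=\alpha]\ge1.$$

Using both values of $\alpha$, we see that $y(J)$ has the same distribution at $v$ and at $w$. The two distributions of $y_e$ thus have the same Fourier coefficients, and so they coincide. □

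### 3.1. A sufficient condition for rank-1 cuts

Suppose each node is given a distribution on its runs, and each bit has the same mean at the two ends of its link. Give the routes in (R2) the probability of their run, adding the weights if a route occurs more than once. The result is a tight solution, which we call the *induced* solution.

Fix multipliers $(u_0,u)$ and put $\gamma=Ku_0+u(C)$. For each link define the affine function $X_e(y_e)=\sum_{h\in e}u(C_{h,y_h})$. The sum of $u_0+u(p)$ over the $K_v$ routes belonging to a run of $G_v$ equals

$$U_v=\gamma_v+\sum_{e\text{ leaving }v}X_e-\sum_{e\text{ entering }v}X_e.\tag{5}$$

Here $\gamma_v=K_vu_0+u(C_v)+\sum_hu(C_{h,0}\cup C_{h,1})$, where $h$ ranges over the bits of the links entering $v$. In particular, $\sum_v\gamma_v=\gamma$.

Write $\{t\}=t-\lfloor t\rfloor$. We will often use that $\{s+t\}\le\{s\}+\{t\}$.

**Proposition 2.** *The induced solution satisfies (2) if*

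$$\sum_v\mathbb E_v\{U_v\}\ge\{\gamma\}.\tag{6}$$

*Proof.* The floor function is superadditive, so the left side of (2) is at most $\sum_v\mathbb E_v\lfloor U_v\rfloor$. Since the bit means agree, $\sum_v\mathbb E_vU_v=\gamma$. Subtracting (6) gives $\sum_v\mathbb E_v\lfloor U_v\rfloor\le\lfloor\gamma\rfloor$. □

Agreement of the distributions on every link does not suffice to satisfy the cuts.

**Example 1.** Take a directed triangle with one bit per link. Two nodes copy their incoming bit, and the third negates it. Uniform distributions agree on every link. Let $S$ consist of the three customers $[h,1]$ and the customers $s_v$ of the two copying nodes. For $k=2$, the left side of (3) is $1+1+\frac12$, while the right side is 2.

The cut in Example 1 follows a parity around a cycle. We now show how to send information around a cycle in a form that no rank-1 cut can follow.

### 3.2. Chains of random encodings

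Fix an alphabet $\Sigma$ with at least three letters, and let $r=3|\Sigma|$. Give each letter $\sigma$ its own three coordinates, and let $b_\sigma\in\{0,1\}^r$ be their indicator vector. Let $B_\sigma$ be the set of words within Hamming distance one of $b_\sigma$ or of its complement. These sets are pairwise disjoint, closed under complementation, and of size $\beta=2r+2$.

An *encoding* of a word $\omega\in\Sigma^m$ replaces each letter $\sigma$ by a member of $B_\sigma$. In a *random encoding* these choices are uniform and independent. An encoding determines $\omega$, but each bit of a random encoding has mean $\frac12$.

Let $Y,Y'$ be independent and uniform on $B_\sigma$, and let $w\in[-\frac12,\frac12]^r$. Each unit vector is a value of $Y-Y'$ with probability at least $\beta^{-2}$. Also $1-\cos2\pi t\ge8t^2$ for $|t|\le\frac12$. Therefore

$$\left|\mathbb E\exp(2\pi i\,w\cdot Y)\right|^2=\mathbb E\cos\big(2\pi w\cdot(Y-Y')\big)\le\exp\left(-8\|w\|_2^2/\beta^2\right).\tag{7}$$

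**Proposition 3.** *There is an integer $L$, depending only on $|\Sigma|$, with the following property. Let $\omega$ have any distribution on $\Sigma^m$. Given $\omega$, let $y_0,\dots,y_L$ be independent random encodings of it, and let $Z_j$ be a real affine function of $y_j$. If*

$$\Phi:=\sum_{j=1}^L\mathbb E\{Z_j-Z_{j-1}\}<1,$$

*then there is a real constant $\zeta$ such that*

$$\mathbb E\{\zeta-Z_0\}+\mathbb E\{Z_L-\zeta\}\le\Phi.\tag{8}$$

*Proof.* Put $\eta=1/100$ and $L=7\lceil1/\varepsilon\rceil$, where $0<\varepsilon<2\eta/5$ is chosen below. Some seven consecutive terms of $\Phi$ have sum less than $\varepsilon$. By subadditivity of the fractional part, it suffices to prove (8) for this part of the chain. Rename its variables $Z_0,\dots,Z_7$.

Only values modulo 1 matter, so we may reduce the coefficients and write

$$Z_j=\kappa_j+\xi_j,\qquad\xi_j=w_j\cdot(y_j-\tfrac12\mathbf 1),\qquad w_j\in[-\tfrac12,\tfrac12]^{rm}.$$

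Given $\omega$, the $\xi_j$ are independent and symmetric about zero. The constants $\kappa_j$ do not depend on $\omega$.

*Step 1: each $\xi_j$ is small for every $\omega$.* Let $j'$ be a neighbor of $j$ in $\{0,\dots,7\}$. The expected distance from $Z_j-Z_{j'}$ to the nearest integer is below $\varepsilon$. This remains true after conditioning on some value of $(\omega,y_{j'})$. For that value of $\omega$, applying (7) to each letter gives

$$1-2\pi\varepsilon\le\left|\mathbb E[\exp(2\pi i\xi_j)\mid\omega]\right|\le\exp\left(-4\|w_j\|_2^2/\beta^2\right).$$

Thus $\|w_j\|_2^2\le-\frac{\beta^2}{4}\ln(1-2\pi\varepsilon)$. For every $\omega$, independence of the letter encodings and the Cauchy-Schwarz inequality bound the conditional variance of $\xi_j$ by $r\|w_j\|_2^2/4$. By Chebyshev's inequality we can choose $\varepsilon$, depending only on $r$, so that

$$\Pr[\,|\xi_j|>\eta\mid\omega]\le\tfrac1{10}\qquad\text{for all }\omega\text{ and }j=0,\dots,7.\tag{9}$$

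*Step 2: the centers increase slowly.* By (9) and symmetry, $\xi_j-\xi_{j-1}\in[-2\eta,0]$ with probability at least $2/5$. If $\{\kappa_j-\kappa_{j-1}\}\ge3\eta$, then $\{Z_j-Z_{j-1}\}\ge\eta$ on this event. Its expectation would then exceed $\varepsilon$, a contradiction. After shifting the centers by integers, we may therefore assume $0\le\kappa_j-\kappa_{j-1}<3\eta$.

Take $\zeta=\kappa_3$, and translate all $Z_j$ so that $\zeta=0$. Fix $\omega$. By (9) and symmetry, $Z_j\in[-\frac14,0]$ with probability at least $2/5$ for $j\le3$. Likewise $Z_j\in[0,\frac14]$ with probability at least $2/5$ for $j\ge4$.

*Step 3: counting descents.* For small $\rho>0$ put

$$T_j=\{Z_j+(j-\tfrac72)\rho\},\qquad p_j=\Pr[T_j>\tfrac12\mid\omega],\qquad q_j=1-p_j.$$

Then $p_j\ge2/5$ for $j\le3$, and $q_j\ge2/5$ for $j\ge4$. Let $\Delta$ be the number of $j\in\{1,\dots,7\}$ with $T_j<T_{j-1}$. By conditional independence,

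$$\mathbb E[\Delta\mid\omega]\ge\sum_{j=1}^7p_{j-1}q_j=1+(q_1p_2+q_2p_3-q_0q_1)+q_3p_4+(q_5p_6+q_4p_5-p_6p_7).$$

The identity follows by applying $p_{j-1}q_j=q_{j-1}p_j+p_{j-1}-p_j$ for $j=2,\dots,6$.

The first bracket is at least $q_1(p_2-\frac35)+\frac25q_2$. This is nonnegative if $p_2\ge\frac35$, and otherwise it is at least $-\frac3{25}+\frac4{25}$. The last bracket is nonnegative by the same argument, with $j$ replaced by $7-j$ and with $p$ and $q$ exchanged. Hence $\mathbb E\Delta\ge1$.

Finally, $\sum_{j=1}^7\{Z_j-Z_{j-1}+\rho\}=T_7-T_0+\Delta$. Taking expectations gives

$$\sum_{j=1}^7\mathbb E\{Z_j-Z_{j-1}+\rho\}\ge\mathbb E(1-T_0)+\mathbb ET_7\ge\mathbb E\{-Z_0+\tfrac72\rho\}+\mathbb E\{Z_7+\tfrac72\rho\}.$$

The variables take finitely many values, and the fractional part is right-continuous. Letting $\rho\downarrow0$ proves (8). □

The left side of (8) depends only on the separate distributions of $y_0$ and $y_L$. The fact that they encode the same word no longer appears in it.

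## 4. Routing and Packing Instances

The *size* of a network is its total number of states, arcs and bits.

### 4.1. Time windows

**Proposition 4.** *Every network can be realized, in polynomial time, by a VRPTW instance whose number of customers $n$ is linear in the size of the network and whose data are integers of magnitude $O(n^3)$. The feasible routes are the same for every choice of distances in $\{0,1\}$. Pricing without cuts takes polynomial time.*

*Proof.* First let all travel times be zero. A customer *occupies* $[t,t']$ if its time window is $[t,t]$ and its service time is $t'-t$.

Number all states of all programs distinctly and in topological order, and number all arcs distinctly. Both numberings start at 1, and $Q$ is the largest number used. Let $\operatorname{lev}(q)$ be the largest bit number read on a directed path ending in state $q$, or 0 if there is none. Put

$$H=4Q(N+2),\qquad T(q)=4Q\operatorname{lev}(q)+3Q+q,$$

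except that $T(q)=H$ for sinks. The depot has window $[0,H]$. The *ordinary* customers are as follows.

- The *bit customer* $[h,b]$ has window $[4Qh+1,\,4Qh+Q]$ and service time $(b+1)Q$.
- A blank arc from $q$ to $q'$ has one customer, which occupies $[T(q),T(q')]$.
- An arc numbered $a$ from $q$ to $q'$ that selects $[h,b]$ has two customers. Its *entry* occupies $[T(q),\,4Qh+a]$, and its *exit* occupies $[4Qh+a+(b+1)Q,\,T(q')]$.

All service times are positive. Let $o_v$ be the source of $G_v$. A run of $G_v$ gives a sequence of ordinary customers that fills $[T(o_v),H]$ without waiting. The number $\ell_v$ of these customers does not depend on the run.

Conversely, every sequence of ordinary customers that fills this interval without waiting comes from a run. At time $T(q)$, only an entry or blank customer of an arc leaving $q$ can start. After the entry of arc $a$, only $[h,0]$ or $[h,1]$ can start. If the one selected by $a$ is served, only the exit of $a$ can follow. If the other is served, no customer can follow without waiting.

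Next we add *start customers*. The customer $s_v$ occupies $[0,T(o_v)]$. Node $v$ also has *collectors*, each occupying $[0,1]$. Their number equals the number of arc customers of $G_v$ that a run leaves unused. Let $C_v$ consist of $s_v$, these collectors and the arc customers of $G_v$, and let $C_{h,b}=\{[h,b]\}$. Let $K_v$ be the number of start customers in $C_v$.

Put $M=H+1$, and let the vehicle capacity be $1+M\max_v\ell_v$. The demand of an ordinary customer is $M$ minus its service time. The demand of a collector leaves residual capacity $M$. The demand of $s_v$ leaves residual capacity $\ell_vM-(H-T(o_v))$.

For (R2), let $s_v$ be followed by the customers of the run, and let each collector be followed by one unused arc customer.

For (R1), note that no route has two start customers, so $\sum_p\lambda_p\ge K$. A collector can be followed by at most one ordinary customer, since two have demand at least $2M-H>M$. If $s_v$ is followed by $j$ ordinary customers, their demand is at least $jM-(H-T(o_v))$. Hence $j\le\ell_v$, and equality forces them to fill $[T(o_v),H]$ without waiting.

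These upper bounds, summed over the start customers, equal the number of ordinary customers. In a tight solution, every route in the support has a start customer and must therefore attain its bound. So the routes through $s_v$ come from runs. Such routes cover each pair $[h,0],[h,1]$ with total weight two, which leaves no bit customer for a collector. This proves (R1).

To allow distances in $\{0,1\}$, multiply all times by $n+2$ and then extend every deadline by $n+1$. Travel delays any event on a route by at most $n+1$, so the feasible routes are unchanged. Each customer's service time exceeds the width of its window, so no feasible walk repeats a customer. Pricing is therefore a dynamic program over customer, time and load. □

### 4.2. Bin Packing

**Proposition 5.** *Every network can be realized, in polynomial time, by a Bin Packing instance with linearly many items and with $K$ equal to twice the number of nodes.*

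*Proof.* We use the standard device of encoding vectors as digits. Take independent unit vectors $\mathbf e_q$ for the states, $\mathbf n_v$ for the nodes, and $\mathbf g_h,\mathbf g'_h,\mathbf f_h$ for the bits. The *ordinary* items and their vectors are as follows.

- The item $[h,b]$ has vector $\mathbf g_h+b\mathbf f_h$.
- Its twin $[h,b]'$ has vector $\mathbf g'_h+(1-b)\mathbf f_h$.
- An arc of $G_v$ from $q$ to $q'$ that selects $[h,b]$ has vector $\mathbf n_v+\mathbf e_{q'}-\mathbf e_q-b\mathbf f_h$. For a blank arc the last term is omitted.

Given a run of $G_v$, let $\tau_v$ be the vector sum of its arcs and the items it selects. Let $\tau'_v$ be the vector sum of the other arcs of $G_v$ and the twins of the selected items. Neither $\tau_v$ nor $\tau_v+\tau'_v$ depends on the run.

Conversely, consider a set of ordinary items with sum $\tau_v$. The $\mathbf g'$- and $\mathbf n$-coordinates exclude twins and arcs of other programs. The $\mathbf e$-coordinates make its arcs a unit source-sink flow in an acyclic graph, and hence a run. The $\mathbf g$- and $\mathbf f$-coordinates force the remaining items to be exactly those selected by that run.

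Let $n'$ be the number of ordinary items. Let $\psi$ be a linear map that sends the unit vectors to distinct powers of $2n'+2$, with the largest powers going to the $\mathbf n_v$. Then $\psi$ is injective on the vector sums of sets of ordinary items, and it gives each ordinary item a positive size. Let $\Psi$ be the total of these sizes, and let the bin capacity be $D=2\Psi+1$.

Add items $s_v$ and $s'_v$ of sizes $D-\psi(\tau_v)$ and $D-\psi(\tau'_v)$. Let $C_v$ consist of these two items and the arcs of $G_v$, and let $C_{h,b}=\{[h,b],[h,b]'\}$. Then (R2) holds with $K_v=2$.

The $K$ added items are larger than $D/2$, and the total size of all items is $KD$. So $\sum_p\lambda_p\ge K$. In a tight solution, every bin used is full and contains exactly one added item. The bins containing $s_v$ therefore come from runs. Such bins cover the items $[h,b]$ completely, which proves (R1). □

## 5. Complexity Results

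### 5.1. Alternating computations

Chandra et al. (1981) proved that a language is decidable in deterministic time $2^{O(m)}$ if and only if it is accepted by an alternating Turing machine in space $O(m)$. Fix such a machine for $\mathcal L$. By standard normalizations we assume the following.

- It uses one tape of exactly $m$ cells.
- It has an accepting state, and its initial state is not final.
- Every non-final configuration is existential or universal and has two successors, which may coincide.

Let $g$ be the number of possible cell contents, including head and state information. There are at most $g^m$ configurations. A *position* is a configuration together with a counter in $\{0,\dots,g^m-1\}$. Storing one base-$g$ digit per cell makes it a word in $\Gamma^m$ for a fixed alphabet $\Gamma$. The *initial position* is the initial configuration with counter 0.

A *move* is a triple of positions $(x,x',x'')$ of one of three kinds.

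1. The position $x$ is existential, and $x'=x''$ is a successor with the counter increased by one.
2. The position $x$ is universal, and $x',x''$ are its two successors in either order, with the counter increased by one.
3. The position $x$ is accepting, and $x'=x''$ is the initial position.

The counter may not overflow, and no move has $x=x'$. The moves form a nonempty set $\Omega\subseteq\Sigma^m$, where $\Sigma=\Gamma^3$. Membership in $\Omega$ can be checked in one pass over the cells with constant memory, given the input letter at each cell. The check compares neighboring cells, counts heads and propagates a carry.

For $\omega=(x,x',x'')$ define

$$f_1(\omega)=(x,x',x''),\quad g_1(\omega)=(x,x'',x'),\quad f_2(\omega)=(x,x,x),\quad g_2(\omega)=(x',x',x').$$

Call a distribution on $\Omega$ *balanced* if $f_t(\omega)$ and $g_t(\omega)$ have the same distribution for $t=1,2$.

**Proposition 6.** *A balanced distribution exists if and only if the input is accepted. Under a balanced distribution, $x$ is the initial position with positive probability.*

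*Proof.* Take a balanced distribution, and let $A$ be the support of $x$. The positions $x$, $x'$ and $x''$ have the same distribution, so each position in $A$ has a move with both successors in $A$. By downward induction on the counter, the machine accepts from every configuration occurring in $A$. A position in $A$ with the largest counter must be accepting, so $A$ contains the initial position.

Conversely, an accepted input has an accepting computation tree in which no branch repeats a configuration. Its depth is less than $g^m$. Let $A$ be the set of its positions, with the depth as counter. For every $x\in A$, fix a move with both successors in $A$. Consider the finite Markov chain that goes from $x$ to each of these successors with probability $\frac12$. Draw $x$ from a stationary distribution, and list its two successors in random order. The resulting distribution is balanced. □

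### 5.2. The reduction

*Proof of Theorem 1.* Take $L$ from Proposition 3. The network consists of two directed cycles that share one node, the *hub* 0. Cycle $t\in\{1,2\}$ has $L$ further nodes, called *relays*, and links $e^t_0,\dots,e^t_L$ in order from the hub. Each link carries $m$ blocks of $r$ bits. The bits are numbered first by block index and then by link.

The runs of a relay read exactly the pairs of words that encode the same element of $\Sigma^m$. The program of the hub has two branches that share only the source and the sink. Each branch begins with a path of $m$ blank arcs.

- The *active* branch reads exactly those assignments in which, for some $\omega\in\Omega$ and both $t$, link $e^t_0$ encodes $f_t(\omega)$ and link $e^t_L$ encodes $g_t(\omega)$.
- The *idle* branch is a single path. It reads the same fixed encoding of a fixed word on all four links.

All these conditions can be checked with constant memory in the given bit order. After useless states are removed, the programs satisfy Definition 1 and have size $O(m)$.

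**The instances.** For (a), apply Proposition 4 with fleet limit $K$. Place the $m$ blank customers of the active branch at distance 1 from the depot, and place all others at the depot. Every feasible solution is tight. Let $\theta$ be the weight of the idle run. Each active hub route costs 2. Each distant customer is left to the collectors with weight $\theta$, and a collector serves only one of them. The cost of the solution is therefore

$$2(1-\theta)+2m\theta.\tag{10}$$

For (b) and (c), detach the idle branch by letting it begin at a new state instead of the source. It is then no longer a run, and we put $\theta=0$. Apply Proposition 4 with all customers at one point, or Proposition 5. The cost is $2\sum_p\lambda_p$ in (b) and $\sum_p\lambda_p$ in (c).

In all three classes, a solution costs at least the claimed value of $z_{LP}$. Equality holds exactly when it is tight and $\theta=0$.

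**The LP value.** Let the hub read random encodings of the four words given by any one move. Let each relay read random encodings of any one word. All bit means are $\frac12$, so these distributions induce a tight solution with $\theta=0$.

**Rejected inputs.** Consider a tight solution that satisfies the SR-inequalities with $k=2$. Each relay preserves the encoded word, and by Proposition 1 each link preserves its distribution. At the hub, the words encoded on $e^t_0$ and $e^t_L$ thus have the same distribution. The idle run contributes equally to both. If $\theta<1$, conditioning on the active branch therefore gives a balanced distribution.

For a rejected input this contradicts Proposition 6. So in (a) we have $\theta=1$ and cost $2m$. In (b) and (c), no tight solution satisfies the cuts, and $z_2>z_{LP}$.

**Accepted inputs.** Let $\omega$ have a balanced distribution. Let the hub read independent random encodings of the four words $f_t(\omega)$ and $g_t(\omega)$.

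For cycle $t$, draw a word from the common distribution of $f_t(\omega)$ and $g_t(\omega)$. Take independent random encodings $y_0,\dots,y_L$ of it, and give relay $j$ the distribution of $(y_{j-1},y_j)$. Every link has the same distribution at its two ends. We obtain an induced tight solution with $\theta=0$, and it remains to verify (6) for arbitrary multipliers.

Let $Z^t_j$ be $X_{e^t_j}$ plus the sum of $\gamma_v$ over the first $j$ relays of cycle $t$. By (5), relay $j$ of that cycle has $U_v=Z^t_j-Z^t_{j-1}$, while the hub has

$$U_0=\gamma+\sum_{t=1}^2(Z^t_0-Z^t_L).\tag{11}$$

If the left side of (6) is at least 1, then (6) holds. Otherwise Proposition 3 applies to both cycles and gives constants $\zeta_1,\zeta_2$. Each expectation on the left of (8) involves a single link incident with the hub, so it can be evaluated under the distribution of the hub. Hence

$$\sum_v\mathbb E_v\{U_v\}\ \ge\ \mathbb E_0\Big[\{U_0\}+\sum_{t=1}^2\big(\{\zeta_t-Z^t_0\}+\{Z^t_L-\zeta_t\}\big)\Big]\ \ge\ \{\gamma\}.$$

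The last step holds because the five arguments sum to $\gamma$, by (11). Proposition 2 now gives $z_{R1}=z_{LP}$.

**The integer optimum.** An integer solution satisfies all cuts. If it were tight with $\theta=0$, the argument for rejected inputs would give a balanced distribution concentrated on one move. That move would have $x=x'$, which is impossible. So $z_{IP}$ is at least the claimed value.

For the upper bounds, let the hub use the idle branch, and let every relay read the same fixed encoding on both links. In (a), this gives a solution of cost $2m$. In (b), form the same routes but give $s_0$ a vehicle of its own. In (c), pack the idle branch as if it were a run. The two bins of the hub have total load $2D$, so at most one is overfull, and its ordinary items fit in one new bin. □

*Proof of Corollary 1.* By padding, every language in EXPTIME reduces to a language decidable in time $2^{O(m)}$. Theorem 1 then gives the hardness statements. The time hierarchy theorem provides a language decidable in time $2^{O(m)}$ but not in time $O(2^m)$. Since $n=\Theta(m)$, this gives the bound $2^{cn}$.

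For membership in EXPTIME, we write down the whole linear program. The routes and the SR-inequalities can be listed in exponential time. In (2) it suffices to consider multipliers in $[0,1)$. The hyperplanes on which one of the arguments of the floor function is an integer divide the unit cube into cells. Increasing all multipliers slightly does not change the cut, so every cut arises in the interior of a full-dimensional cell. The vertices of such a cell have polynomial encoding length. So does the barycenter of a maximal affinely independent set of them, which is an interior point. All cuts can therefore be listed in exponential time. □

### 5.3. The number of routes and cuts

Apply construction (a) to a deterministic machine that accepts after at least $2^m$ steps. Any solution attaining $z_2$, $z_{SR}$ or $z_{R1}$ has $\theta=0$ and gives a balanced distribution. By Proposition 6, the support of $x$ contains the initial position, and hence every position of the computation. Every optimal solution of these relaxations thus uses at least $2^m=2^{\Omega(n)}$ routes. With cuts on the arc variables, $O(n^2)$ routes always suffice, by Carathéodory's theorem.

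To bound the number of cuts we use a theorem of Forster (2002). It implies that a real matrix whose entries have the strict sign pattern of a $2^m\times2^m$ Hadamard matrix has rank at least $2^{m/2}$.

*Proof of Theorem 2.* Take one link from a hub 0 to a node 1. It carries the bits $y'_1,y''_1,\dots,y'_m,y''_m$ in this order. Put $I(y)=\sum_jy'_jy''_j\bmod2$. Node 1 reads exactly the words with $I(y)=0$. The hub has an active branch that reads exactly the words with $I(y)=1$, and an idle branch that reads the zero word. Both branches begin with $m$ blank arcs. These programs have size $O(m)$.

Realize this network as in (a), so that (10) holds. Proposition 1 forces $\theta=1$, and the zero word gives an integer solution. Hence $z_2=z_{IP}=2m$.

Given $q$ cuts, let $U^i_0$ and $U^i_1$ be the functions (5) for cut $i$, and put

$$\phi(y)=\big(y,\{U^1_0(y)\},\dots,\{U^q_0(y)\}\big).$$

Suppose the convex hulls of $\phi(I^{-1}(1))$ and $\phi(I^{-1}(0))$ meet. A common point gives distributions for the active hub and for node 1 with equal bit means. These induce a solution of cost 2. For every cut $i$,

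$$\mathbb E_0\{U^i_0\}+\mathbb E_1\{U^i_1\}=\mathbb E_1\big[\{U^i_0\}+\{U^i_1\}\big]\ge\{\gamma^i\},$$

so this solution satisfies all $q$ cuts, by Proposition 2.

With no cuts the hulls do meet. Let the first two pairs of bits be $(11,00)$ or $(00,11)$ at the hub, and $(00,00)$ or $(11,11)$ at node 1, with equal probabilities and all other bits zero. Thus $z_{LP}=2$.

If the cuts raise the bound, the hulls are disjoint, so an affine function of $\phi(y)$ has the strict sign of $(-1)^{I(y)}$. View this function as a matrix with rows $y'$ and columns $y''$. Its sign pattern is a Hadamard matrix. The part that is affine in $y$ has rank at most 2. The term $\{U^i_0\}$ depends on $y'$ only through a multiple of $1/k_i$ modulo 1, so it has at most $k_i$ distinct rows. Forster's theorem gives $2+\sum_ik_i\ge2^{m/2}$. □

### 5.4. Approximate bounds with an unlimited fleet

Under the triangle inequality, the large gap in Theorem 2 depends on the fleet limit. This follows from the sampling argument of Althöfer (1994) and Lipton and Young (1994).

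**Proposition 7.** *Consider a feasible VRPTW instance without a fleet limit whose distances satisfy the triangle inequality. If a family of rank-1 cuts gives the bound $z$ and $0<\varepsilon<1$, then at most $\lceil n^5/\varepsilon^2\rceil$ of these cuts suffice for the bound $(1-\varepsilon)z$.*

*Proof.* Reduce the multipliers to $[0,1)$ and discard the trivial cuts with right side zero. Scale each remaining cut $j$ to the form $\sum_pa_j(p)\lambda_p\le1$. Then $0\le a_j(p)\le1$, and $a_j$ vanishes on routes with one customer. An optimal dual solution $(\pi,\sigma)$ with $\sigma\ge0$ and $\Lambda=\sum_j\sigma_j$ satisfies

$$\pi(C)-\Lambda=z,\qquad\pi(p)-\sum_j\sigma_ja_j(p)\le c_p\quad\forall p\in P.$$

By the triangle inequality, the route serving only $i$ is feasible and costs no more than any route through $i$. Its cost is therefore at most $z$. Hence $\pi_i\le z$ and $\Lambda\le nz$. If $\Lambda=0$, no cuts are needed.

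Otherwise, sample $T=\lceil n^5/\varepsilon^2\rceil$ cuts independently with probabilities $\sigma_j/\Lambda$, and give each the dual value $\Lambda/T$. For a fixed set of customers, Hoeffding's inequality shows that the cut term falls by more than $\Lambda\varepsilon/n^2$ with probability at most $e^{-2n}$. There are only $2^n$ such sets, so some sample violates no dual constraint by more than $\varepsilon z/n$. Lowering each $\pi_i$ by this amount gives a feasible dual solution of value $(1-\varepsilon)z$. □

## 6. Concluding Remarks

The cost of non-robust cuts is usually measured by their effect on the pricing problem. Our results exhibit a second cost, which lies in the master problem itself. An optimal solution may need exponentially many routes, a proof of the bound may need exponentially many SR-inequalities, and the bound is EXPTIME-complete. Faster pricing and separation cannot remove the need for these routes and cuts.

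The proofs use subsets whose size grows linearly with $n$. If $|S|$ is bounded by a constant, as in the implementation of Jepsen et al. (2006), there are polynomially many cuts, and the bound can be computed in polynomial time with an NP oracle. The results thus give a worst-case justification for restricting the cuts and for branching before separation is exhausted.

Two questions remain open. Does Theorem 2 hold for the number of rank-1 cuts when their denominators are unrestricted? Does the Bin Packing bound remain EXPTIME-hard when the sizes are polynomially bounded?
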